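\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cl}{\operatorname{cl}_\mu}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\hr}{\hat{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\eqdef}{\triangleq}

\title{\textbf{Exact Selective Classification\\ for Deep Neural Networks}}
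\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A reject option is normally expected to lower the error rate of a trained classifier. We show that it can remove the errors altogether. We construct a confidence-rate function that uses only unlabeled inputs and the predictions of the given classifier. For every input distribution, every target ReLU network and every coverage level below one, there is a positive error level under which \emph{any} classifier has selective risk \emph{exactly zero}, except with probability exponentially small in the sample size. Under arbitrary label noise, an empirical risk minimizer agrees with an optimal classifier on the entire accepted region, up to a null set. We also determine the full extent of this phenomenon. It holds for a countable class if and only if the class is universally Glivenko--Cantelli. For every other class the selective risk decays arbitrarily slowly, even at vanishing coverage and with joint training of the classifier and the selection function.
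\end{abstract}

\section{Introduction}
\label{sec:introduction}

A classifier that errs once in a thousand times becomes much more useful if it can point to the inputs on which it errs. This is the aim of \emph{selective classification} \cite{chow,ElYanivWiener}. Geifman and El-Yaniv \cite{GeifmanElYaniv} brought it to deep networks in the form used today: take a trained classifier, rank the inputs by a confidence-rate function such as the softmax response (SR), and reject the bottom of the ranking. They describe an \emph{ideal} confidence-rate function, which would place all errors below all correct predictions, and set it aside as out of reach. They ask whether better rejection mechanisms exist for a given classifier, and they expect the best performance to require joint training. The gap between practical scores and a perfect ranking is still under study \cite{RabanserPapernot}. Here we ask when a small rejected fraction, say one percent, can be made to contain \emph{all} the errors.

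To see the difficulty, consider uniform inputs on $[0,1]$ and a constant true label. Three ReLU units can form a spike of any width and height. A network with a tall, narrow spike has tiny risk, yet its most confident predictions under SR are wrong. The cautious alternative is to reject wherever two networks that fit the data disagree. This rejects almost every input, because a spike can be placed anywhere.

The cautious rule underlies the theory of perfect and pointwise-competitive selective classification \cite{ElYanivWiener,WienerElYaniv,GelbhartElYaniv}. Its guarantees hold at every sample size, but its coverage is governed by the disagreement coefficient, which is infinite in the example. Without such conditions, abstention is known to give excess risk of order roughly $1/m$ from $m$ examples \cite{BousquetZhivotovskiy}. At full coverage, even for thresholds on the line and with distribution-dependent constants, the best rates are $1/m$ without noise \cite{universal} and essentially $1/\sqrt m$ with noise \cite{HannekeMoran}.

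The closest earlier work is in active learning. Balcan, Hanneke and Vaughan \cite{BHV} showed that a learner can achieve much more than it can verify. Hanneke \cite{Hanneke} used shatterable sets to infer most labels of a sample without error, with probability tending to one, for every binary VC class in the noise-free case; see also \cite{HKMV}. Shattering potentials also bound the mistakes of sequential predictors that may abstain \cite{Goel,Blanchard}. These methods rely on correct labels. Feeding them the predictions of a given classifier does not solve our problem, since beyond some unknown sample size those predictions contain errors. Our method borrows from them the idea of probing a class with random points. Its basic operation, a search for a hypothesis that agrees with the given classifier on some points and disagrees on others, comes from the disbelief index of \cite{WienerElYaniv} and the Rejectron algorithm of \cite{GKKM}.

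In this paper we let the test input compete against $N$ random \emph{decoys}. Points are selected one at a time, always taking the one whose prediction is easiest to overturn together with those already selected. The confidence in a point is its position in this order. By symmetry, a random input has a uniform position. But if the target lies in a class of dimension $d$ and the given classifier is accurate enough, then almost every error appears among the first $d+1$ positions. The reason is that at most $d$ decoys exhaust the spare capacity of the class, while overturning a wrong prediction requires no spare capacity.

This leads to four results.
\begin{itemize}
\item One label-free rule rejects all errors of every sufficiently accurate classifier, at any coverage below one, with exponentially small failure probability (Theorem~\ref{thm:main}). It works simultaneously for target networks of all sizes (Corollary~\ref{cor:networks}).
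\item For any distribution, any noise and any loss, the rule makes an empirical risk minimizer coincide with a true risk minimizer wherever it predicts (Theorem~\ref{thm:noise}). No margin, noise or disagreement condition is needed.
\item Such a rule exists precisely for the universal Glivenko--Cantelli classes. For any other class, no selective learner has any rate of convergence (Theorem~\ref{thm:converse}). For this goal, therefore, joint training never extends the range of what is possible.
\item For a variant of the rule, the number of accuracy scales at which errors can escape is $O(d\log(d/\rho))$ at coverage $1-\rho$, uniformly over distributions and targets. In general $\Omega(d)$ scales are unavoidable (Theorem~\ref{thm:uniform}).
\end{itemize}
How accurate the classifier must be depends on the target and the distribution. We show in the next section that no rule can avoid this dependence.

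\section{Problem Setting}
\label{sec:setting}

Let $\cX$ be a Polish space, such as $\reals^p$, and let $\cY=\{1,\ldots,k\}$. Classifiers are Borel functions $f:\cX\to\cY$, and all algorithms are assumed measurable. For a distribution $P$ on $\cX\times\cY$, we write $\mu$ for its marginal on $\cX$. Given a loss $\ell:\cY\times\cY\to\reals^+$, the risk of $f$ is $R(f)\eqdef\E_P[\ell(f(x),y)]$, and $\hr(f|S_m)$ is its average loss on an i.i.d.\ sample $S_m$. The loss is the 0/1 loss unless stated otherwise.

A \emph{selective classifier} $(f,g)$ predicts $f(x)$ when $g(x)=1$ and abstains when $g(x)=0$. Its \emph{coverage} and \emph{selective risk} are
\[
\phi(g)\eqdef\mu\{g=1\},\qquad R(f,g)\eqdef\frac{\E_P[\ell(f(x),y)g(x)]}{\phi(g)}.
\]
A \emph{confidence-rate function} $\kappa_f:\cX\to\reals^+$ and a threshold $\rho$ define the selection function $g_\rho$, which accepts $x$ iff $\kappa_f(x)\ge\rho$. A \emph{confidence rule} builds $\kappa_f$ from a classifier $f$ and an unlabeled sample $U_m\sim\mu^m$, drawn after $f$ is fixed.

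Set $\dist(f,h)\eqdef\mu\{f\ne h\}$. Throughout, $\cH$ is a nonempty countable class of classifiers, and
\[
\cl(\cH)\eqdef\Bigl\{f^*:\ \inf_{h\in\cH}\dist(h,f^*)=0\Bigr\}
\]
is the set of possible \emph{targets}, as in \cite{universal}. It contains all pointwise limits of sequences in $\cH$, so networks with real weights will be covered.

The class $\cH$ is \emph{universally Glivenko--Cantelli} (UGC) if
$\E\sup_{h\in\cH}|\hr(h|S_m)-R(h)|\to0$ for every $P$, at a rate that may depend on $P$. Its \emph{graph dimension} is the supremum of the integers $d$ for which there are pairs $(x_1,y_1),\ldots,(x_d,y_d)$ such that every subset of $\{1,\ldots,d\}$ has the form $\{i:h(x_i)\ne y_i\}$ with $h\in\cH$. For $k=2$ this is the VC dimension. Classes of finite graph dimension are UGC.

\begin{definition}
\label{def:exact}
Fix $\mu$ and $f^*$. An event that depends on $f$ and $U_m$ holds \emph{with overwhelming probability near $f^*$} if there are $\eps_0,c,C>0$ such that it has probability at least $1-Ce^{-cm}$ for every $m$ and every classifier $f$ with $\dist(f,f^*)\le\eps_0$.

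A confidence rule is \emph{exact for $\cH$} if for every $\mu$, every $f^*\in\cl(\cH)$ and every $\rho\in(0,1)$, with overwhelming probability near $f^*$,
\begin{equation}
\label{eq:goal}
\phi(g_\rho)\ge1-\rho\qquad\text{and}\qquad\mu\{g_\rho=1,\ f\ne f^*\}=0.
\end{equation}
\end{definition}

If the labels are given by $f^*$, then (\ref{eq:goal}) says that $R(f,g_\rho)=0$. The radius $\eps_0$ does not shrink with $m$. The classifier $f$ need not belong to $\cH$, and its errors may be placed adversarially.

The radius must depend on the target. Take intervals on $[0,1]$ under the uniform distribution, and let $f$ be constant. If one radius served all targets, $f$ would be within it of each of finitely many short intervals that cover $[0,1]$, and the rule would have to reject almost everything.

\section{Selection by Decoy Ranking}
\label{sec:sdr}

We first analyze a single ranking, and then combine many rankings into a confidence rule.

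\subsection{A Single Ranking}

Fix $f$ and $\cH$. We are given \emph{decoys} $z_1,\ldots,z_N$ and an ordered list of \emph{anchors} $a_1,\ldots,a_n$, all unlabeled, with $n\ge N$. For $I\subseteq\{1,\ldots,N\}$, write $z_I\eqdef\{z_i:i\in I\}$. For a finite set $B\subseteq\cX$, let $\tau(B)$ be the largest $t\in\{0,\ldots,n\}$ for which some $h\in\cH$ satisfies
\begin{equation}
\label{eq:query}
h\ne f\text{ at every point of }B,\qquad h=f\text{ at }a_1,\ldots,a_t,
\end{equation}
and let $\tau(B)=-1$ if there is no such $t$. Thus $\tau(B)$ is large when the predictions on $B$ can be overturned with little visible effect elsewhere.

Order the decoys greedily. Start from $I_0=\emptyset$, and obtain $I_j$ from $I_{j-1}$ by adding the unused index that maximizes $\tau(z_{I_j})$, with ties going to the smallest index. For $x\in\cX$, define
\[
\rank(x)\eqdef\min\bigl\{1\le j\le N:\ \tau(z_{I_{j-1}}\cup\{x\})>\tau(z_{I_j})\bigr\},
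\]
with $\rank(x)=N+1$ if there is no such $j$. Finally, let
\[
w\eqdef\bigl|\{1\le j\le N:\ \tau(z_{I_j})\ge N\}\bigr|,
\]
and say that the ranking \emph{flags} $x$ if $\rank(x)\le w+1$.

The first lemma is the exchangeability argument of conformal prediction \cite{Vovk}.

\begin{lemma}
\label{lem:rank}
Fix any $f$, $\cH$ and anchors. If $z_1,\ldots,z_N,x$ are i.i.d., then $\Pr\{\rank(x)\le K\}\le K/(N+1)$ for every integer $K\ge0$.
\end{lemma}

\begin{proof}
Draw $N+1$ i.i.d.\ points and order them greedily. Choose one of the indices uniformly, call its point $x$, and use the other points, in their original order, as decoys. This produces the required joint distribution. The position $J$ of $x$ in the greedy order is uniform on $\{1,\ldots,N+1\}$. Deleting $x$ does not affect the first $J-1$ greedy steps. At each step $j<J$, the point $x$ was available and was not chosen, so $\tau(z_{I_{j-1}}\cup\{x\})\le\tau(z_{I_j})$. Hence $\rank(x)\ge J$.
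\end{proof}

To locate the errors, fix $\mu$ and $f^*\in\cl(\cH)$. The following notions are used only in the analysis. Let
\[
\cost(I)\eqdef\inf\{\dist(h,f^*):\ h\in\cH,\ h\ne f^*\text{ at every point of }z_I\},
\]
where $\inf\emptyset=\infty$, and call $I$ \emph{free} if $\cost(I)=0$. The empty set is free, and so is every subset of a free set. For a free $I$, let $h_{I,l}$ be the first member of $\cH$, in a fixed enumeration, that differs from $f^*$ on all of $z_I$ and has $\dist(h_{I,l},f^*)\le2^{-l}$. Put
\[
G_I\eqdef\{x:\ h_{I,l}(x)=f^*(x)\text{ for all large }l\}.
\]
This set depends only on $z_I$, and $\mu(G_I)=1$ by the Borel--Cantelli lemma.

We call $(z_1,\ldots,z_N;a_1,\ldots,a_t)$ \emph{settled} if the following two conditions hold.
\begin{enumerate}
\item[(S1)] For every free $I$, the set $G_I$ contains $a_1,\ldots,a_t$ and all $z_i$ with $i\notin I$.
\item[(S2)] For every $I$ that is not free, no $h\in\cH$ differs from $f^*$ on all of $z_I$ and agrees with $f^*$ at $a_1,\ldots,a_t$.
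\end{enumerate}

\begin{lemma}
\label{lem:settle}
Let $\cH$ be UGC and fix $N$. If the decoys and anchors are i.i.d.\ from $\mu$, the probability that they are settled tends to $1$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Condition (S1) holds almost surely, because the points it mentions are independent of $z_I$. Given the decoys, let $\Delta>0$ be the least cost of a set that is not free ($\Delta=\infty$ if there is none). If (S2) fails, some $h\in\cH$ with $\dist(h,f^*)\ge\Delta$ agrees with $f^*$ on all $t$ anchors. By the UGC property for the law of $(x,f^*(x))$, the conditional probability of this tends to $0$. Dominated convergence completes the proof.
\end{proof}

The next lemma is the main step. It allows $f$ to err on any number of anchors after the first $t$, and the ranking does not need to know $t$.

\begin{lemma}
\label{lem:errors}
Let $N\le t\le n$. Suppose that $(z_1,\ldots,z_N;a_1,\ldots,a_t)$ is settled and that $f=f^*$ at these $N+t$ points. Then $\mu$-almost every $x$ with $f(x)\ne f^*(x)$ is flagged. If $\cH$ has graph dimension $d<\infty$, then almost every such $x$ also has $\rank(x)\le d+1$.
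\end{lemma}

\begin{proof}
Almost every $x$ lies in $G_I$ for all free $I$. Fix such an $x$ with $f(x)\ne f^*(x)$.

If $I$ is free, then for large $l$ the classifier $h_{I,l}$ agrees with $f^*$ at $x$ and, by (S1), at $a_1,\ldots,a_t$. It therefore differs from $f$ on all of $z_I\cup\{x\}$ and agrees with $f$ at $a_1,\ldots,a_t$. Thus
\begin{equation}
\label{eq:free}
I\text{ is free}\quad\Longrightarrow\quad\tau(z_I\cup\{x\})\ge t.
\end{equation}
The set $I_0$ is free. If $1\le j<\rank(x)$ and $I_{j-1}$ is free, then
\[
\tau(z_{I_j})\ge\tau(z_{I_{j-1}}\cup\{x\})\ge t
\]
by the definition of the rank and (\ref{eq:free}), so $I_j$ is free by (S2). By induction, for every $1\le j<\rank(x)$ the set $I_j$ is free and $\tau(z_{I_j})\ge t\ge N$. Hence $w\ge\rank(x)-1$, and $x$ is flagged.

For the second claim, it suffices to show that a free set $I$ has at most $d$ elements. Every $J\subseteq I$ is free. For large $l$, the classifier $h_{J,l}$ differs from $f^*$ at $z_i$ for $i\in J$ and, by (S1), agrees with $f^*$ at $z_i$ for $i\in I\setminus J$. So the pairs $(z_i,f^*(z_i))$, $i\in I$, witness graph dimension at least $|I|$.
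\end{proof}

These lemmas already give a simple selection function when $d$ is finite. Take $N=\lceil(d+1)/\rho\rceil$ and reject the inputs of rank at most $d+1$. For every $f$, the expected coverage is at least $1-\rho$. For every $t$ between $N$ and $n$, almost all errors are rejected with probability at least
\[
\Pr\{(z_1,\ldots,z_N;a_1,\ldots,a_t)\text{ is settled}\}-(N+t)\dist(f,f^*).
\]
The radius is thus of order $1/t$, where $t$ is the number of anchors needed to settle the decoys.

The radius is polynomial whenever the classical theory gives polynomial bounds. Suppose that for some $\theta\ge1$ and all $r>0$, the union of the sets $\{h\ne f^*\}$ over $h\in\cH$ with $\dist(h,f^*)\le r$ has mass at most $\theta r$. With probability $0.99$, every nonempty $I$ then has cost at least $1/(100\theta N)$. The standard realizable VC bound gives $t=\tilde O(\theta dN)$, and hence a radius $\tilde\Omega(\rho/(\theta d^2))$ at success probability $0.9$.

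\subsection{The Confidence Rule}

The \emph{selection by decoy ranking} (SDR) rule is given in Algorithm~\ref{alg:sdr}. It takes a majority vote over many rankings and chooses $N$ on held-out unlabeled inputs. It accepts a whole sequence of classes $\cH_1,\cH_2,\ldots$; for a single class, take them all equal.

\begin{algorithm}[htb]
\caption{\emph{Selection by Decoy Ranking} (SDR)}\label{alg:sdr}
\begin{algorithmic}[1]
\STATE SDR($f$, $(\cH_i)_{i\ge1}$, $U_m$)
\STATE Set $n=\lfloor m/3\rfloor$ and $L=\lfloor n^{1/4}\rfloor$. Split $U_m$ into a decoy pool, an anchor pool and a holdout set, each of size $n$.
\FOR{$1\le i,N\le L$}
\STATE Form $q=\lfloor n/N\rfloor$ disjoint blocks of $N$ points from the decoy pool.
\STATE For $s=1,\ldots,q$, build the ranking for $f$ and $\cH_i$ whose decoys are block $s$ and whose anchors are the anchor pool, read cyclically from position $s$.
\STATE Let $D_{i,N}$ be the set of inputs flagged by at least $q/2$ of these rankings.
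\ENDFOR
\FOR{$1\le i,j\le L$}
\STATE Let $E_{i,j}=D_{i,N}$ for the least $N\le L$ such that $D_{i,N}$ contains at most a fraction $2^{-i-j-2}$ of the holdout set. If there is no such $N$, let $E_{i,j}=\emptyset$.
\ENDFOR
\STATE Output $\kappa_f(x)=\min\bigl(\{1\}\cup\{2^{-j}:\ x\in E_{i,j}\text{ for some }i\}\bigr)$.
\end{algorithmic}
\end{algorithm}

SDR uses $f$ only through its predicted labels. It uses the classes only through feasibility queries of the form (\ref{eq:query}), and computing $\kappa_f(x)$ takes polynomially many such queries. For binary linear classifiers over a fixed representation, each query is a linear program, so SDR runs in polynomial time.

\begin{lemma}
\label{lem:vote}
Let $\cH_i$ be UGC and let $f^*\in\cl(\cH_i)$.
\begin{enumerate}
\item[(a)] For every fixed $N$, with overwhelming probability near $f^*$, the set $D_{i,N}$ contains almost all of $\{f\ne f^*\}$.
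\item[(b)] For every $\beta\in(0,1)$ there is an $N$ such that, with overwhelming probability near $f^*$, $\mu(D_{i,N})\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $m$ exceeds any fixed constant, by increasing $C$ in Definition~\ref{def:exact}. We use the following concentration bound. Suppose that each of the $q$ rankings is assigned an event determined by its decoys and its first $t\le n$ anchors. A block of decoys affects one event, and a point of the anchor pool affects at most $t$ events. Since $q\ge n/(2N)$, McDiarmid's inequality shows that the fraction of events that occur deviates from its mean by more than $u$, in a given direction, with probability at most
\begin{equation}
\label{eq:mcd}
\exp\left(-\frac{2u^2q^2}{q+nt^2}\right)\le\exp\left(-\frac{u^2n}{4N^2t^2}\right).
\end{equation}

(a) By Lemma~\ref{lem:settle}, choose $t\ge N$ so that $N$ decoys and $t$ anchors are settled with probability at least $7/8$. Let $\dist(f,f^*)\le1/(8(N+t))$. Each ranking then satisfies the hypotheses of Lemma~\ref{lem:errors} with probability at least $3/4$. By (\ref{eq:mcd}) with $u=1/4$, at least half of them do, except with exponentially small probability. Each of these flags almost all of $\{f\ne f^*\}$.

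(b) Let $K=\lceil\beta N/16\rceil$. Let $F_s$ be the event that some $h\in\cH_i$ agrees with $f$ on the first $N$ anchors of ranking $s$ and differs from $f$ on at least $K$ of its decoys. Outside $F_s$, this ranking has $w<K$, so it flags only inputs of rank at most $K$. By Markov's inequality,
\begin{equation}
\label{eq:mass}
\mu(D_{i,N})\le\frac2q\sum_{s=1}^q\mu\{\rank_s\le K\}+\frac2q\sum_{s=1}^q\mathbf 1_{F_s}.
\end{equation}
Suppose that $F_s$ occurs and that $f=f^*$ at the $2N$ points involved. Then the empirical errors of some $h\in\cH_i$ on two independent samples of size $N$, labeled by $f^*$, differ by at least $\beta/16$. By the UGC property, we can fix $N$ so large that this has probability at most $\beta/16$, and also $K/(N+1)\le\beta/8$.

Let $\dist(f,f^*)\le\beta/(32N)$, so that $\Pr\{F_s\}\le\beta/8$. By (\ref{eq:mcd}), the second term of (\ref{eq:mass}) is at most $\beta/2$, except with exponentially small probability. Given the anchor pool, the variables $\mu\{\rank_s\le K\}$ are independent, lie in $[0,1]$, and have mean at most $\beta/8$ by Lemma~\ref{lem:rank}. Hoeffding's inequality gives the same bound for the first term.
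\end{proof}

\begin{theorem}[SDR]
\label{thm:main}
For any classes $\cH_1,\cH_2,\ldots$, any $\mu$, any $f$ and any $\rho\in(0,1)$, the output of SDR satisfies
\begin{equation}
\label{eq:coverage}
\Pr_{U_m}\{\phi(g_\rho)<1-\rho\}\le2^{\sqrt n}e^{-n\rho/8},\qquad n=\lfloor m/3\rfloor.
\end{equation}
Moreover, SDR is exact for every UGC class in the sequence.
\end{theorem}

\begin{proof}
Let $j\ge1$ be the least integer with $2^{-j}<\rho$. The rejected set $\{\kappa_f<\rho\}$ is the union of the sets $E_{i,j'}$ with $j'\ge j$. The fraction of the holdout set that it contains is at most
\[
\sum_{i\ge1}\sum_{j'\ge j}2^{-i-j'-2}=2^{-j-1}<\rho/2.
\]
The rejected set is also one of the at most $2^{L^2}\le2^{\sqrt n}$ unions of sets $D_{i,N}$, and these unions do not depend on the holdout set. By the Chernoff bound, a fixed set of mass above $\rho$ contains less than a fraction $\rho/2$ of the holdout set with probability at most $e^{-n\rho/8}$. A union bound proves (\ref{eq:coverage}).

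Now let $\cH_i$ be UGC and $f^*\in\cl(\cH_i)$. Take $N_0$ from Lemma~\ref{lem:vote}(b) with $\beta=2^{-i-j-3}$. We may assume that $L\ge\max\{i,j,N_0\}$. With overwhelming probability near $f^*$, we have $\mu(D_{i,N_0})\le\beta$ and, by Hoeffding's inequality, $D_{i,N_0}$ contains at most a fraction $2\beta$ of the holdout set. In that case $E_{i,j}=D_{i,N}$ for some $N\le N_0$. Apply Lemma~\ref{lem:vote}(a) to these finitely many values of $N$. With overwhelming probability near $f^*$, the set $E_{i,j}$ contains almost all of $\{f\ne f^*\}$, and $g_\rho$ rejects all of $E_{i,j}$. Together with (\ref{eq:coverage}), this gives (\ref{eq:goal}).
\end{proof}

\section{Exact Confidence Rates for Neural Networks}
\label{sec:networks}

Consider feed-forward ReLU networks on $\reals^p$ with biases and $k$ affine outputs. A network predicts the label with the largest output, with ties going to the smallest label. Enumerate all architectures, and let $\cH_i$ consist of the networks with the $i$th architecture and rational parameters.

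\begin{corollary}
\label{cor:networks}
Run SDR with these classes. Let $\mu$ be any distribution on $\reals^p$, let the labels be given by any ReLU network $f^*$ with real parameters, and let $\rho\in(0,1)$. There are $\eps_0,c,C>0$ such that every classifier $f$ with $R(f)\le\eps_0$ satisfies, for all $m$,
\[
\Pr_{U_m}\bigl\{\phi(g_\rho)\ge1-\rho\ \text{ and }\ R(f,g_\rho)=0\bigr\}\ge1-Ce^{-cm}.
\]
\end{corollary}

\begin{proof}
For a fixed architecture, the condition $h(x)\ne y$ is a fixed Boolean combination of polynomial inequalities in the parameters and $(x,y)$. Such families have finite VC dimension \cite{GoldbergJerrum}, so each $\cH_i$ is UGC. By Theorem~\ref{thm:main}, it remains to check that $f^*\in\cl(\cH_i)$ when $f^*$ has the $i$th architecture. Add $(k-y)/l$ to the bias of output $y$. Then round all parameters to rationals, so finely that each output moves by less than $1/(3l)$ on the ball of radius $l$. At every fixed $x$, the resulting network predicts $f^*(x)$ for all large $l$.
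\end{proof}

We turn to noisy labels. The natural target is now a risk minimizer. There may be a continuum of minimizers, each with its own radius, so we need compactness. Say that $\cH$ \emph{contains a cube} if there are labels $y_0\ne y_1$, classifiers $h_1,h_2,\ldots\in\cH$ and a continuous map $\iota:\{0,1\}^\nats\to\cX$ such that
\[
h_i(\iota(\omega))=y_{\omega_i}\quad\text{for all $i$ and $\omega$}.
\]
The next lemma is a multi-class form of a theorem of van Handel \cite{vanHandel}, which extends work of Adams and Nobel \cite{AdamsNobel}. The argument is his, and we include it for completeness.

\begin{lemma}[after van Handel \cite{vanHandel}]
\label{lem:cube}
The class $\cH$ is UGC if and only if it contains no cube. In that case $\cH$ is totally bounded under $\dist$ for every $\mu$, and $\E\sup_{h\in\cH}|\hr(h|S_m)-R(h)|\to0$ for every $P$ and every loss $\ell$.
\end{lemma}

\begin{proof}
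Given a cube, let $x=\iota(\omega)$ for a sequence $\omega$ of fair coin flips, and let the label always be $y_0$. Every $h_i$ has risk $1/2$, and almost surely some $h_i$ has no error on $S_m$. So $\cH$ is not UGC.

Now suppose that there is no cube, and fix $\mu$ and labels $y_0\ne y_1$. Say that $h$ \emph{splits} a set if it takes each of these two labels on a subset of positive mass. For a finite Borel partition $\pi$, let $\partial(h,\pi)$ be the union of the cells that $h$ splits. This set shrinks when $\pi$ is refined. We claim that
\begin{equation}
\label{eq:partition}
\inf_\pi\sup_{h\in\cH}\mu(\partial(h,\pi))=0.
\end{equation}
Otherwise there are $b>0$ and classifiers $h_\pi\in\cH$ with $\mu(\partial(h_\pi,\pi))\ge b$ for all $\pi$. The indicators of these sets form a net, directed by refinement, in the weakly compact unit ball of $L^2(\mu)$. Let $\psi$ be a weak cluster point. Since $\int\psi\,d\mu\ge b$, the set $V=\{\psi>0\}$ has positive mass. Given disjoint Borel sets $A_1,\ldots,A_r\subseteq V$ of positive mass, we have $\int_{A_l}\psi\,d\mu>0$ for every $l$. Hence there is a partition $\pi$ in which every $A_l$ is a union of cells and $\mu(A_l\cap\partial(h_\pi,\pi))>0$. The classifier $h_\pi$ then splits every $A_l$.

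Start from $V_\emptyset=V$. Given disjoint sets $V_s\subseteq V$ of positive mass for $s\in\{0,1\}^{i-1}$, choose $h_i$ that splits all of them. By inner regularity, for $e\in\{0,1\}$ there is a compact set $V_{se}\subseteq V_s\cap\{h_i=y_e\}$ of positive mass and diameter at most $1/i$. Let $\iota(\omega)$ be the unique point of $\bigcap_iV_{\omega_1\cdots\omega_i}$. This is a cube, a contradiction, and (\ref{eq:partition}) follows.

Fix $\beta>0$. Apply (\ref{eq:partition}) to every pair of labels and take a common refinement $\pi$. Each $h\in\cH$ is then almost everywhere equal to a classifier $\bar h$ that is constant on cells, outside a union of cells $A_h$ of mass at most $\beta$. There are finitely many pairs $(\bar h,A_h)$, which proves total boundedness. Since $\cH$ is countable, almost surely
\[
|\hr(h|S_m)-R(h)|\le|\hr(\bar h|S_m)-R(\bar h)|+(\max\ell)\bigl(\hat\mu(A_h)+\mu(A_h)\bigr)
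\]
for all $h$, where $\hat\mu$ is the empirical distribution of the inputs. By the law of large numbers, the expected supremum has upper limit at most $2\beta\max\ell$. Let $\beta\to0$.
\end{proof}

\begin{theorem}[Arbitrary noise]
\label{thm:noise}
Let $\cH$ be UGC, let $P$ be any distribution on $\cX\times\cY$, and let $\ell$ be any loss. Suppose that a training algorithm returns $f_m\in\cH$ with
\[
\hr(f_m|S_m)\le\inf_{h\in\cH}\hr(h|S_m)+\eta_m
\]
for a fixed sequence $\eta_m\to0$. Apply SDR to $f_m$, with $\cH$ among its classes and with $U_m$ independent of $S_m$. For every $\rho\in(0,1)$ there are $c,C>0$ such that the following holds with probability at least $1-Ce^{-cm}$. The coverage of $g_\rho$ is at least $1-\rho$, and there is an $f^*\in\cl(\cH)$ with
\[
R(f^*)=\inf_{h\in\cH}R(h)\qquad\text{and}\qquad\mu\{g_\rho=1,\ f_m\ne f^*\}=0.
\]
\end{theorem}

\begin{proof}
Identify classifiers that agree almost everywhere. The space of all classifiers is complete under $\dist$, so $\cl(\cH)$ is compact by Lemma~\ref{lem:cube}. The risk is continuous on it. Hence the set of minimizers in $\cl(\cH)$ is nonempty and compact, and their risk is $R^*\eqdef\inf_{h\in\cH}R(h)$.

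Theorem~\ref{thm:main} assigns to each minimizer $f^*$ a radius $\eps_0(f^*)>0$. Finitely many of the open balls with these centers and radii cover all minimizers. Let $O$ be their union. By compactness, there is a $\gamma>0$ such that $R\ge R^*+\gamma$ on $\cl(\cH)\setminus O$.

By Lemma~\ref{lem:cube} and McDiarmid's inequality, $\sup_h|\hr(h|S_m)-R(h)|\le\gamma/4$, except with exponentially small probability. Once $\eta_m\le\gamma/4$, this implies $R(f_m)\le R^*+3\gamma/4$, so $f_m\in O$. Condition on $S_m$ and apply Theorem~\ref{thm:main} at the center of a ball that contains $f_m$. There are finitely many centers, so one pair of constants serves them all.
\end{proof}

Theorem~\ref{thm:noise} applies to every fixed architecture. If the architecture can express a Bayes classifier, then almost every accepted prediction is Bayes optimal. Since the conclusion holds almost everywhere, it holds on every subpopulation of positive mass, however small.

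\section{The Limits of Exact Selection}
\label{sec:limits}

\subsection{Uniform Convergence Is Necessary}

A \emph{selective learner} is any algorithm, possibly randomized, that maps a labeled sample $S_m$ to a pair $(f,g)$. It may train $f$ and $g$ together, it is not confined to $\cH$, and it may know $\mu$. The next result extends the classical slow-rate phenomenon \cite{Devroye} to such learners.

\begin{theorem}[Characterization]
\label{thm:converse}
An exact confidence rule for $\cH$ exists if and only if $\cH$ is UGC. If $\cH$ is not UGC, there is a distribution $\mu$ with the following property. For every selective learner and every positive sequence $b_m\to0$, there is a target $f^*\in\cl(\cH)$ such that, with labels given by $f^*$,
\begin{equation}
\label{eq:slow}
\Pr\{\phi(g)\ge b_m\ \text{ and }\ R(f,g)<b_m\}\longrightarrow0.
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} handles UGC classes. Suppose that $\cH$ is not UGC, and take a cube from Lemma~\ref{lem:cube}. Rename its labels $0$ and $1$. Let $u_1,u_2,\ldots$ enumerate the functions $\{0,1\}^\nats\to\{0,1\}$ that depend on finitely many coordinates. The map $\omega\mapsto\iota(u_1(\omega),u_2(\omega),\ldots)$ is continuous and injective, so we may identify $\{0,1\}^\nats$ with its image. Under this identification $h_i=u_i$. Let $\mu$ be the law of a sequence of fair coin flips. Every Borel function $\{0,1\}^\nats\to\{0,1\}$ then belongs to $\cl(\cH)$.

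For $m$ large enough that $b_m\le1/4$, let $l(m)$ be the largest $l\ge1$ with $2^{-l}\ge2b_m$. Each value of $l$ occurs for finitely many $m$. We can therefore choose integers $n_l$ such that, whenever $l=l(m)$,
\begin{equation}
\label{eq:nl}
m2^{-n_l}\le b_m/4\qquad\text{and}\qquad2^{-n_l}\le2^{-m}\bigl(2^{-l}b_m/4\bigr)^2.
\end{equation}
For $l\ge1$ and $s\in\{0,1\}^{n_l}$, draw independent bits $\xi_l(s)$ with mean $2^{-l}$, and set
\[
f^*(\omega)=\sum_{l\ge1}\xi_l(\omega_1,\ldots,\omega_{n_l})\bmod2.
\]
Almost surely, the sum is finite for almost every $\omega$. Set $f^*=0$ elsewhere.

Fix $m$, and let $l=l(m)$ and $\alpha=2^{-l}\le1/2$. Each string $s\in\{0,1\}^{n_l}$ defines a cell, consisting of the sequences that begin with $s$. Call a cell \emph{empty} if it contains no training input. Condition on the training inputs, the learner's randomness, and all bits except the $\xi_l(s)$ of empty cells. This determines $(f,g)$.

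For an empty cell $s$, let $e_s$ be the mass of the accepted errors in that cell. These variables are conditionally independent and lie in $[0,2^{-n_l}]$. At almost every point of an empty cell, $f^*$ takes each value with conditional probability at least $\alpha$. By (\ref{eq:nl}), the sum $\sum_se_s$ thus has conditional mean at least $\alpha(\phi(g)-b_m/4)$. Its conditional variance is at most $2^{-n_l}$. Chebyshev's inequality and (\ref{eq:nl}) show that, with probability at least $1-2^{-m}$,
\[
\mu\{g=1,\ f\ne f^*\}\ge\alpha\,(\phi(g)-b_m/2).
\]
If also $\phi(g)\ge b_m$, then $R(f,g)\ge\alpha/2\ge b_m$. Averaged over $\xi$, the probabilities in (\ref{eq:slow}) are therefore summable. So (\ref{eq:slow}) holds for almost every $\xi$.

Finally, suppose that $\cH$ had an exact rule. Let $f$ minimize the empirical risk among the first $m$ members of $\cH$. By Hoeffding's inequality and a union bound, $\dist(f,f^*)\to0$ in probability for every $f^*\in\cl(\cH)$. Applying the rule with $\rho=1/2$ would give coverage at least $1/2$ and selective risk zero, with probability tending to one, for every target. This contradicts (\ref{eq:slow}).
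\end{proof}

\subsection{A Distribution-Free Bound}

Although the radius depends on the target, the number of scales above it at which errors escape can be bounded uniformly. In this subsection we allow unlimited unlabeled data. A \emph{selection rule} maps $\mu$ and $f$ to a selection function $g^f$. For a target $f^*$, define the largest undetected error at accuracy $\eps$ by
\[
M(\eps)\eqdef\sup\bigl\{\mu\{g^f=1,\ f\ne f^*\}:\ \dist(f,f^*)\le\eps\bigr\}.
\]
This function is nondecreasing, and $M(\eps)\le\eps$. Consider the iteration
\begin{equation}
\label{eq:iteration}
\eps_1=1,\qquad\eps_{j+1}=M(\eps_j)/16.
\end{equation}
If rejection only reduced an error of $\eps$ to $\eps^2$, or even to $e^{-1/\eps}$, this sequence would never reach zero.

\begin{theorem}
\label{thm:uniform}
Let $\cH$ have graph dimension $1\le d<\infty$, and let $\rho\in(0,1/2]$. There is a selection rule with coverage at least $1-\rho$ for all $\mu$ and $f$ such that, for every $\mu$ and every $f^*\in\cl(\cH)$, the sequence (\ref{eq:iteration}) reaches zero within $O(d\log(d/\rho))$ steps. The implied constant is absolute.

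Conversely, for every even $d$ there are a class of VC dimension $d$ and a distribution $\mu$ for which every selection rule with coverage at least $1/2$ needs more than $d/2$ steps on some target.
\end{theorem}

\begin{proof}
We replace the greedy order by an exact maximum, which also serves as a potential in the manner of \cite{Goel}. Let $\Lambda=\lceil d\log_2(2N+1)\rceil$, where $N$ is the least positive integer with $2(\Lambda+2)^2\le\rho N$. Then $\Lambda=O(d\log(d/\rho))$.

Draw a list $Z$ of $N-1$ decoys and anchors $a_1,a_2,\ldots$, all i.i.d.\ from $\mu$. For any list $Z'$, let $w_t(Z')$ be the largest number of its entries on which one $h\in\cH$ differs from $f$ while agreeing with $f$ at $a_1,\ldots,a_t$. Set $w_t(Z')=0$ if no $h$ agrees at these anchors. Call $x$ \emph{pivotal} if $w_t(Z,x)>w_t(Z)$ for some $t\ge N$. The rule rejects $x$ iff $x$ is pivotal with probability at least $1/2$.

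\emph{Coverage.} Let $x\sim\mu$, $Z'=(Z,x)$ and $W=w_N(Z')$. By Sauer's lemma, the sets $\{h\ne f\}$ produce at most $(2N+1)^d$ patterns on $Z'$ and the first $N$ anchors. Swap the $i$th entry of $Z'$ with $a_i$ with probability $1/2$, independently for each $i$. A pattern with at least $s$ disagreements has all of them in $Z'$ with probability at most $2^{-s}$. Hence $\Pr\{W\ge\Lambda+s\}\le2^{-s}$ for $s\ge1$, which gives
\begin{equation}
\label{eq:moments}
\E W\le\Lambda+1,\qquad\E W^2\le(\Lambda+2)^2.
\end{equation}
The sequence $w_t(Z')$, $t\ge N$, is nonincreasing. Consider the times at which it equals some $v\ge1$. The attainable disagreement sets of size $v$ form a decreasing sequence of nonempty finite families, so one such set is attainable at all these times. At these times, deleting an entry outside this set does not change $w_t(Z')$. Therefore at most $1+\cdots+W\le W^2$ entries of $Z'$ are pivotal relative to the others. By exchangeability, $x$ is pivotal with probability at most $(\Lambda+2)^2/N\le\rho/2$. By Markov's inequality, the rejected mass is at most $\rho$.

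\emph{Number of steps.} Let $w_t^*$ be $w_t(Z)$ computed for $f^*$, and let $v_t=\E w^*_t$. This sequence is nonnegative and nonincreasing, and $v_N\le\Lambda+1$ by (\ref{eq:moments}). Put $t(\eps)=\lfloor1/(8\eps)\rfloor$. We claim that if $\eps\le1/(8N)$ and $\eps'=M(\eps)/16$ is positive, then
\begin{equation}
\label{eq:drop}
v_{t(\eps')}\le v_{t(\eps)}-1/7.
\end{equation}
Let $t=t(\eps)\ge N$. Choose $f$ with $\dist(f,f^*)\le\eps$ whose set $A$ of accepted errors has mass $\lambda\ge\frac34M(\eps)$. With probability at least $3/4$, we have $f=f^*$ on $Z$ and $a_1,\ldots,a_t$. So for each $x\in A$, with probability at least $1/4$, this agreement holds and also $w_t(Z,x)=w_t(Z)$. On this event, every $h\in\cH$ that attains $w_t^*$ has $h(x)=f(x)\ne f^*(x)$.

With probability at least $1-1/e$, one of the next $s=\lceil1/\lambda\rceil$ anchors lies in $A$. These anchors are independent of $Z$ and $a_1,\ldots,a_t$, so we may apply the previous paragraph to the first one that does. With probability at least $(1-1/e)/4>1/7$, every maximizer at time $t$ is thus eliminated by time $t+s$. Since $f^*\in\cl(\cH)$, almost surely some member of $\cH$ survives, and so $w^*_{t+s}\le w^*_t-1$. Finally, $M(\eps)\le\eps\le1/8$ gives
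\[
t+s\le\frac1{8M(\eps)}+\frac4{3M(\eps)}+1\le\frac2{M(\eps)}=\frac1{8\eps'}.
\]
This proves (\ref{eq:drop}). The iteration is at most $1/(8N)$ after $O(\log N)$ steps. By (\ref{eq:drop}), at most $7(\Lambda+1)$ further steps produce a positive value.

\emph{Lower bound.} Let $r=d/2$, let $\mu$ be uniform on $[0,1]$, and let $\cH$ consist of the indicators of unions of at most $r$ intervals with rational endpoints. Put $\lambda_j=128^{-j}$ and $f_0=0$. Suppose that $f_{j-1}$ is the indicator of a set of mass at most $1/8$. The inputs with $f_{j-1}=0$ that the rule accepts for $f_{j-1}$ have mass at least $3/8$. By averaging, they fill at least a fraction $3/8$ of some interval in the grid of length $\lambda_j$. Add this interval to obtain $f_j$, and let $f^*=f_r$. For $j\le r$ we have $\dist(f_{j-1},f^*)\le2\lambda_j$, and so
\[
M(2\lambda_j)/16\ge3\lambda_j/128\ge2\lambda_{j+1}.
\]
Since $M$ is nondecreasing, $\eps_j\ge2\lambda_j>0$ for all $j\le r+1$.
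\end{proof}

\section{Concluding Remarks}

We showed that the errors of a sufficiently accurate classifier can be confined to an arbitrarily small rejected region, without labels and without changing the classifier. The only condition is uniform convergence for the class containing the target, at any rate. When this condition fails, joint training cannot secure any rate of decay for the selective risk.

The user cannot in general tell whether a given classifier lies inside the radius of Definition~\ref{def:exact}. SDR therefore complements a numerical risk guarantee of the kind sought in \cite{GeifmanElYaniv}. A binomial bound on fresh labeled data remains valid for $(f,g_\rho)$ in all cases. When the selective risk is zero, $n$ accepted examples certify a risk of at most $\ln(1/\delta)/n$ with confidence $1-\delta$.

Several questions remain open. For deep networks, the queries (\ref{eq:query}) are training problems that can be solved only approximately in practice, and we have not analyzed approximate answers or run experiments. It would be valuable to bound the radius for wide networks under natural input distributions. It would also be interesting to attain the bound of Theorem~\ref{thm:uniform} with polynomially many queries, and to close its logarithmic gap.

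\end{document}
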